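# A LOCAL CONVERGENCE THEORY FOR SEQUENTIAL LINEAR PROGRAMMING HYBRID ALGORITHMS: LINEAR, ROOT-EXPONENTIAL AND SUBLINEAR RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the local rate of El Hallabi's hybrid algorithm for equality constrained minimization. This algorithm solves one linear program per iteration, keeps its $\ell_\infty$ radius away from zero, and backtracks on an exact penalty function. We assume that the subproblem solver returns a vertex, that the penalty parameter is large, and that the iteration starts near a nondegenerate minimizer with at least one degree of freedom. The error is then $O(1/k)$. It is of exact order $1/k$ from infeasible points if the constraints are affine, and from feasible points if a combination of the constraints has positive curvature along all vertices of the tangential trust region. For one saddle-shaped constraint and a fixed backtracking factor, we prove linear convergence from an open set of starting points, under a facet condition and a nonresonance condition. For an open set of problems in three variables and backtracking factors near $9/10$, we demonstrate that the error is $\exp(-\Theta(\sqrt k))$ from an open set of starting points. All three rates occur for a single problem with quadratic data and a single choice of parameters.

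**Key Words:** Sequential Linear Programming, Rate of Convergence, Equality Constrained, Linesearch, Hybrid Methods, Constraint Curvature, Root-Exponential Convergence.

**Subject Classifications:** 65K05, 90C30, 90C55

## 1. Introduction

We consider the problem

$$(EQCP)\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $m<n$. El Hallabi [4] proposed for it a sequential linear programming inexact hybrid algorithm (SLPIHA), based on the constraint translation of Vardi [13]. The algorithm never solves a subproblem again with a smaller radius. It keeps the radius above a constant and shortens the step by a linesearch. The analysis in [4] concerns accumulation points. Here we ask how many linear programs the algorithm needs near a solution. We measure the error by

$$e_k=\|h(x_k)\|+\|x_k-x_*\|_2^2 .$$

Sequential linear programming converges quadratically when the active constraints determine the solution; see Messerer, Baumgärtner and Diehl [10] and Kiessling et al. [8]. At other solutions, linear rates are known for methods that adapt the radius, as in Ferris and Zavriev [6] and Richtárik, Gruntkowska and Li [12], or that add a quadratic term to the subproblem, as in Bai and Mei [2]. A linesearch along the solution of a linear program of fixed size is known to zigzag and converge sublinearly in related settings; see Canon and Cullum [3], Wolfe [14], and Pironneau and Polak [11]. Moreover, since Maratos [9], constraint curvature has been known to obstruct a linesearch on an exact penalty function. One therefore expects SLPIHA to be slow, and curvature to make matters worse.

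In this research, we show that curvature of both signs can remove the slow convergence, and that it can also produce an intermediate rate. Consider

$$\text{minimize } 5x_1^2+2x_1x_2+3x_2^2\quad\text{subject to } x_3-x_1^2-3x_1x_2=0, \tag{1.1}$$

with radius $1$, backtracking factor $9/10$, exact vertex solutions of the subproblems, and any sufficiently large penalty parameter. We prove that each of the rates

$$e_k=\exp(-\Theta(k)),\qquad e_k=\exp(-\Theta(\sqrt k)),\qquad e_k=\Theta(1/k)$$

occurs from starting points arbitrarily close to the solution. The first two occur on open sets and survive perturbation of the problem. To our knowledge, neither the acceleration by curvature nor the root-exponential rate has been observed before for methods of this type.

In Section 2, we state the algorithm and derive local estimates. In Section 3, we prove the bound $O(1/k)$ and give two cases where it is attained. In Section 4, we describe the linesearch for one constraint. Our main results, the linear and the root-exponential rates, are in Sections 5 and 6. Section 7 contains concluding remarks. No convergence result of [4] is used.

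## 2. The Algorithm near a Nondegenerate Solution

In this section we fix the implementation and the hypotheses, and we estimate one iteration.

**Definition of the algorithm.** Let $0<c_1<1$, $0<c_3<c_4<1$, $c_5>1$, $\beta\ge0$, and $\rho,\Delta>0$. Let $\|\cdot\|$ be a norm on $\mathbb R^m$, with dual norm $\|\cdot\|_*$, and put $\Phi_\mu=f+\mu\|h\|$. Start with $\Delta_0=\Delta$ and $\mu_{-1}=\rho$.

STEP 1. Set $\alpha_k=\min\big(1,\Delta_k\sigma_k/(\sqrt2\,\|h(x_k)\|_2)\big)$, where $\sigma_k$ is the smallest positive singular value of $\nabla h(x_k)$. If $h(x_k)=0$, set $\alpha_k=1$. Compute a vertex $s_k$ of the feasible set of

$$\text{minimize }\nabla f(x_k)^Ts\quad\text{subject to }\alpha_kh(x_k)+\nabla h(x_k)^Ts=0,\quad\|s\|_\infty\le\Delta_k,$$

whose value is within $\beta\alpha_k\|h(x_k)\|$ of the optimum.

STEP 2. Set $\bar\mu_k=2\max\big(0,\nabla f(x_k)^Ts_k/(\alpha_k\|h(x_k)\|)\big)$, or $\bar\mu_k=0$ if $h(x_k)=0$. Set $\mu_k=\mu_{k-1}$ if $\mu_{k-1}\ge\bar\mu_k+\rho$, and $\mu_k=\bar\mu_k+2\rho$ otherwise.

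STEP 3. Set $D_k=\mu_k\alpha_k\|h(x_k)\|-\nabla f(x_k)^Ts_k$. Starting from $t=1$, multiply $t$ by factors in $[c_3,c_4]$ until

$$\Phi_{\mu_k}(x_k+ts_k)\le\Phi_{\mu_k}(x_k)-c_1tD_k .$$

Call this value $t_k$, and set $x_{k+1}=x_k+t_ks_k$.

STEP 4. Choose $\Delta\le\Delta_{k+1}\le\max(\Delta_k,c_5t_k\|s_k\|_\infty)$.

This covers the algorithm of [4] when $\Delta_0=\Delta_{\min}=\Delta$, the solver returns vertices, and the subproblem is solved exactly at feasible iterates. A *run* is any sequence produced by these rules. It stops if it reaches a Karush-Kuhn-Tucker point.

We make the following hypotheses throughout.

H.1) The functions $f$ and $h$ are of class $C^3$, $h(x_*)=0$, and $J=\nabla h(x_*)^T$ has rank $m<n$. For some $\lambda$, the function $L=f+\lambda^Th$ satisfies $\nabla L(x_*)=0$, and $\nabla^2L(x_*)$ is positive definite on $T=\ker J$.

H.2) Every vertex of $P=\{v\in T:\|v\|_\infty\le\Delta\}$ has exactly $n-m$ components of modulus $\Delta$.

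H.3) We have $\rho\ge1$ and $\rho>2(\|\lambda\|_*+\beta)$. Moreover, $\Phi_\rho(x)>f(x_*)$ for $0<\|x-x_*\|_\infty\le2\Delta$.

Hypothesis H.2 holds for generic $J$. The last part of H.3 holds for small $\Delta$, by (2.9) below, and persists when $\rho$ increases.

**Notation.** On $T$ we use the inner product $\langle u,v\rangle=u^T\nabla^2L(x_*)v$ and its norm $|u|$. Let $V=-V$ be the set of vertices of $P$, and put

$$g(u)=\max_{v\in V}\langle u,v\rangle,\qquad q(v)=\tfrac12\big(v^T\nabla^2h_i(x_*)v\big)_{i=1}^m .$$

Thus $g$ is a norm on $T$, and $q(v)$ is the curvature of the constraints along $v$. To a point $x$ we associate the Euclidean projection $u$ of $x-x_*$ on $T$, and

$$w=h(x),\qquad r=\|x-x_*\|_2,\qquad e=\|w\|+r^2 .$$

A superscript $+$ refers to the next iterate.

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $\rho$ unless it appears as a subscript. The phrase "near $x_*$" refers to a neighborhood that may depend on $\rho$. Final rates in $k$ may have constants depending on the run.

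The pair $(u,w)$ is a coordinate system near $x_*$, and

$$x-x_*=u+O(e),\qquad r\asymp|u|+\|w\|,\qquad e\asymp\|w\|+|u|^2 .$$

In the following lemma, we identify the trial step with a vertex of $P$.

LEMMA 2.1. *Let $x$ be near $x_*$, let the radius be $\Delta$, and let $\mu\in[\rho,3\rho]$. Then $\alpha=1$, and the trial step is $s=v+O(r)$ for some $v\in V$, which we call the selected vertex. Moreover,*

$$\nabla f(x)^Ts=\langle u,v\rangle+O(e),\qquad\langle u,v\rangle\le-g(u)+O(e), \tag{2.1}$$

$$\bar\mu<\rho,\qquad r\lesssim D\lesssim|u|+\rho\|w\| . \tag{2.2}$$

*Proof.* Since $J$ has full rank, $\alpha=1$. At $v\in V$, the $n-m$ active bounds and the equation $Jv=0$ form a nonsingular system, and the other bounds are strict. Hence the same bounds define a vertex $v+O(r)$ of the subproblem.

Conversely, consider vertices of subproblems at points tending to $x_*$, with $n-m$ common active bounds. Any limit of them lies in the face of $P$ where these bounds are active. By H.2, a vertex of that face has exactly these active bounds. So, near $x_*$, every vertex of the subproblem is of the kind just described.

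For each such vertex,

$$\nabla f(x)^Ts=\nabla L(x)^Ts+\lambda^Tw=\langle u,v\rangle+O(e).$$

Together with the tolerance of Step 1, this gives (2.1).

The least-norm solution of the linearized constraints is feasible for the subproblem. Comparing $s$ with it, we obtain

$$\nabla f(x)^Ts\le(\|\lambda\|_*+\beta+O(r))\|w\| .$$

Therefore $\bar\mu<\rho$ and $D\ge\|w\|/2$. From (2.1) we also have $g(u)-O(e)\le D\lesssim|u|+\rho\|w\|$. These inequalities imply (2.2). □

By Taylor's theorem, for $0<t\le1$,

$$h(x+ts)=(1-t)w+t^2\big(q(v)+O(r+t)\big), \tag{2.3}$$

and the test in Step 3 reads

$$\|h(x+ts)\|-(1-t)\|w\|+O(t^2/\rho)\le(1-c_1)\,tD/\mu . \tag{2.4}$$

The $O$-term in (2.4) is $[f(x+ts)-f(x)-t\nabla f(x)^Ts]/\mu$. We also have

$$u^+=u+tv+O(tr). \tag{2.5}$$

Next we show that the algorithm is captured by $x_*$.

PROPOSITION 2.1. *A run started near $x_*$ remains near $x_*$. It has $\alpha_k=1$, $\Delta_k=\Delta$ and $\mu_k\in[\rho,3\rho]$, and $\mu_k$ changes at most once. At an iterate $x\ne x_*$, the accepted steplength satisfies*

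$$t\to0\quad\text{uniformly as }x\to x_*, \tag{2.6}$$

$$t\gtrsim r/\rho, \tag{2.7}$$

$$\Phi_\mu(x)-\Phi_\mu(x^+)\gtrsim r^2/\rho . \tag{2.8}$$

*Proof.* For $\mu\in[\rho,3\rho]$ we have

$$\Phi_\mu(x)-f(x_*)=\tfrac12|u|^2+\mu\|w\|-\lambda^Tw+O(re)\asymp_\rho e . \tag{2.9}$$

An accepted point satisfies $\Phi_\mu(x^+)<\Phi_\mu(x)$ and $\|x^+-x_*\|_\infty\le2\Delta$. By H.3 and compactness, $x^+\to x_*$ as $x\to x_*$. Since $\|s\|_\infty=\Delta$, we obtain (2.6). Step 4 then leaves the radius unchanged.

The left side of (2.4) is $O(t^2)$, so a rejected trial steplength is $\gtrsim D/\rho$. Since $t=1$ is rejected, (2.2) gives (2.7) and (2.8).

Because $\bar\mu<\rho$, a change of the penalty parameter puts it in $[2\rho,3\rho)$, where it stays. Hence (2.9) yields $e_k\lesssim_\rho e_0$, and the argument applies to all $k$ by induction. □

## 3. Sublinear Convergence

In this section we bound the error of all runs, and we show that the bound is attained for flat constraints and for constraints curved to one side. The upper bound is a standard consequence of (2.8).

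THEOREM 3.1. *A run started near $x_*$ either stops at $x_*$ or satisfies $e_k=O(1/k)$. If $\|w_k\|=O(|u_k|^2)$ along the run, then $\Phi_{\mu_k}(x_k)-f(x_*)$ converges to zero Q-linearly.*

*Proof.* Let $E_k=\Phi_{\mu_k}(x_k)-f(x_*)$. Once $\mu_k$ is constant, (2.8) and (2.9) give

$$E_k-E_{k+1}\gtrsim_\rho r_k^2\gtrsim e_k^2\asymp_\rho E_k^2 .$$

Thus $1/E_k$ grows at least linearly. Under the additional assumption, $r_k^2$ is comparable with $E_k$. □

Part (b) of the next theorem is a counterpart of the Canon-Cullum phenomenon [3], [14].

THEOREM 3.2. *Let $x_0\ne x_*$ be near $x_*$. Then $e_k=\Theta(1/k)$ in each of the following cases:*

*(a) some $\nu\in\mathbb R^m$ satisfies $\nu^Tq(v)>0$ for all $v\in V$, and $\nu^Th(x_0)\ge0$;*

*(b) $h$ is affine and $h(x_0)\ne0$.*

*Proof.* In case (a), put $y=\nu^Tw$. By (2.3) and (2.6), there is $b>0$ such that

$$y^+\ge(1-t)y+bt^2\ge y-y^2/(4b).$$

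Hence $y_k>0$ for $k\ge1$, and $1/y_{k+1}\le1/y_k+1/(2b)$. This bounds $\|w_k\|$ below by a multiple of $1/k$.

In case (b), we have $w^+=(1-t)w\ne0$ and $\nabla^2f=\nabla^2L$. The test (2.4) becomes

$$t^2\big(\tfrac12|v|^2+O(r+t)\big)\le(1-c_1)tD .$$

With (2.2) and (2.7), this gives $t\asymp_\rho r$. By (2.1) and (2.5), both $f(x^+)-f(x)$ and $\frac12(|u^+|^2-|u|^2)$ equal

$$t\langle u,v\rangle+\tfrac12t^2|v|^2+O_\rho(te).$$

Also $f(x^+)-f(x)\le-c_1tD+\mu t\|w\|$. So, for some $b\in(0,1)$ depending on $\rho$,

$$|u^+|^2\le|u|^2-2br^2+O_\rho(r\|w\|)\le|u|^2-br^2+O_\rho(\|w\|^2).$$

Since $r\gtrsim|u|$ and $\|w_{k+1}\|/\|w_k\|\to1$, the ratio $|u_k|/\|w_k\|$ is bounded. Therefore $t_k=O(\|w_k\|)$, and $1/\|w_k\|$ grows at most linearly. □

Observe that (a) includes all feasible starting points. By the separation theorem, $\nu$ exists exactly when $0\notin\operatorname{conv}q(V)$.

## 4. Ordinary and Restoring Steps

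From now on we assume that $m=1$, that $\|w\|=|w|$, and that $q(v)\ne0$ for all $v\in V$. In this section we show that, for large $\rho$, the linesearch produces steps of two different sizes.

DEFINITION 4.1. *A step with selected vertex $v$ is ordinary if $wq(v)\ge0$, and restoring if $wq(v)<0$.*

LEMMA 4.1. *Let $\rho$ be sufficiently large and $x$ near $x_*$. Put $\kappa=|q(v)|$.*

*(a) After an ordinary step, $w^+$ is nonzero and has the sign of $q(v)$. Moreover,*

$$t\lesssim|u|/\rho+|w|,\qquad|w^+|-|w|=O\big(t(|u|/\rho+|w|)\big).$$

*(b) For a restoring step, let $A=\kappa t^2$, and let $\bar t$ be the last rejected steplength. Then*

$$A\le2|w|+O(e/\rho),\qquad\kappa\bar t^{\,2}\ge(2-O(1/\rho))|w|,$$

$$w^+\operatorname{sgn}w=|w|-A+O(e/\rho).$$

*Proof.* By (2.6), we may assume that $r+\bar t\le1/\rho$. By (2.2), the right side of (2.4) is positive and is $O(t(|u|/\rho+|w|))$.

For an ordinary step, the left side of (2.4) is $t^2(\kappa+O(1/\rho))$. This bounds $t$, and (2.3) gives the rest of (a).

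For a restoring step, the left side is

$$\max\big(-\kappa t^2,\ \kappa t^2-2(1-t)|w|\big)+O(t^2/\rho). \tag{4.1}$$

For the accepted $t$, we use $t|u|\le t^2+|u|^2$ and $t\le1/\rho$ to obtain the bound on $A$. For $\bar t$, expression (4.1) is positive. This can only come from the second term of the maximum, which gives the bound on $\bar t$. The last formula follows from (2.3) and $t^2\lesssim e$. □

Thus a restoring step has length at least of order $\sqrt{|w|}$. On this scale, curvature cancels a residual that the linearization reduces only by the factor $1-t$.

## 5. Linear Convergence

In this section we give a condition that forces restoring steps to be frequent. The iterates then slide toward $x_*$ along a ray, in a discrete version of the sliding motions of Filippov [7].

For a facet $F$ of $P$, let $p$ be the point of its affine hull nearest to the origin in the norm $|\cdot|$. Let $F_+$ and $F_-$ be the sets of vertices of $F$ at which $q>0$ and $q<0$, respectively.

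THEOREM 5.1. *Let the backtracking factor be a constant $\tau\in(0,1)$. Assume that $P$ has a facet $F$ such that*

*(i) $p$ lies in the relative interior of $F$, but neither in $\operatorname{conv}F_+$ nor in $\operatorname{conv}F_-$;*

*(ii) for $v\in F_+$ and $v'\in F_-$, the ratio $|q(v)/q(v')|$ is not an integer power of $\tau^2$.*

*Then, for every sufficiently large $\rho$, there is an open set of starting points from which every run satisfies $e_k=\exp(-\Theta(k))$. This set contains feasible points arbitrarily close to $x_*$.*

*Proof.* Write $u=-ap+\xi$ with $\langle\xi,p\rangle=0$. For $v\in F$, write $v=p+\hat v$, so that $\langle\hat v,p\rangle=0$. Consider the region

$$\Omega:\qquad0<a\le a_0,\qquad|\xi|\le K\varepsilon a,\qquad|w|\le4\varepsilon^2a^2 .$$

We choose, in this order, $K$ large, $\varepsilon$ so that $K\varepsilon$ is small, $\rho$ so that $\theta=1/(\rho\varepsilon^2)$ is small, and $a_0\le1/\rho$ small. Implied constants, and the constant $b>0$ below, do not depend on these choices.

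In $\Omega$ we have $r\asymp a$ and $e\asymp a^2$. By Lemma 4.1, steps of both kinds satisfy $t\lesssim\varepsilon a$.

The product $\langle p,v\rangle$ equals $|p|^2$ on $F$ and is strictly smaller at the other vertices. Also, the origin is interior to $F-p$ in $p^\perp$. Hence (2.1) shows that the selected vertex belongs to $F$ and satisfies

$$\langle\xi,\hat v\rangle\le-b|\xi|+O(a^2).$$

From (2.5),

$$a-2t\le a^+\le a-t/2,\qquad\xi^+=\xi+t\hat v+O(ta). \tag{5.1}$$

*First, a step from $\Omega$ preserves the bound on $\xi$.* If $|\xi|\le K\varepsilon a/2$, then $|\xi^+|\le K\varepsilon a/2+O(\varepsilon a)\le K\varepsilon a^+$. Otherwise,

$$|\xi^+|^2\le|\xi|^2-2bt|\xi|+O(t^2+ta^2)\le K^2\varepsilon^2a^2-\tfrac b2K\varepsilon at .$$

When $K\varepsilon\le b/8$, the last expression is at most $K^2\varepsilon^2(a^2-4at)\le(K\varepsilon a^+)^2$.

*Second, a sequence of consecutive ordinary steps from points of $\Omega$ is short.* By Lemma 4.1(a), the vertices used lie all in $F_+$ or all in $F_-$. By (i), after decreasing $b$ if necessary, there is a unit vector $\zeta\perp p$ with $\langle\zeta,\hat v\rangle\ge b$ on that set. Each step increases $\langle\zeta,\xi\rangle$ by at least $bt/2$. With $a$ denoting the initial value, it follows that

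$$\sum t\lesssim K\varepsilon a . \tag{5.2}$$

By (2.7), there are only finitely many such steps. By Lemma 4.1(a), they change $|w|$ by $O(a^2/\rho)$ in total.

*Third, restoring steps preserve the bound on $w$.* Call a *block* a maximal, possibly empty, sequence of ordinary steps together with the restoring step that follows. Suppose that a block starts in $\Omega$ with

$$|w|\le W:=\varepsilon^2a^2 .$$

By (5.2) and Lemma 4.1(b), during this block and the next, $a$ decreases by $O(K\varepsilon a)$ and $|w|$ increases by at most $O(\theta W)$. By induction on the steps, both blocks are therefore finite and stay in $\Omega$.

Let $w'$ and $w''$ be the residuals at the ends of the two blocks. We claim that

$$|w''|\le(1-\eta)W \tag{5.3}$$

for some $\eta>0$ that depends only on the problem and the linesearch constants.

Assume the contrary. Then $|w|$, $|w'|$ and $|w''|$ all equal $W(1+O(\eta+\theta))$. Since $t=\tau\bar t$, the first restoring step satisfies

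$$|w'|=\big||w|-A\big|+O(\theta W),\qquad A\ge2\tau^2|w|-O(\theta W).$$

For small $\eta$ and $\theta$, this forces $A=2W(1+O(\eta+\theta))$, and the residual changes sign. The same holds for the quantity $A'$ of the second restoring step. Ordinary steps preserve the sign of the residual, so the vertices $v,v'$ of these two steps have opposite curvatures. All steplengths are powers of $\tau$. Hence, for some integer $j$,

$$|q(v)/q(v')|\,\tau^{2j}=A/A'=1+O(\eta+\theta).$$

For small $\eta$ and $\theta$ this contradicts (ii), which proves (5.3).

If $K\varepsilon$ is small compared with $\eta$, then (5.3) shows that $|w|\le\varepsilon^2a^2$ holds again after the two blocks. Consequently, every run started in the open set

$$\{0<a<a_0,\ |\xi|<K\varepsilon a,\ |w|<\varepsilon^2a^2\}$$

stays in $\Omega$. Theorem 3.1 gives the upper bound on $e_k$. The lower bound follows from $a_{k+1}\ge a_k/2$. □

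REMARK 5.1. The hypotheses can be met for every $n\ge3$. Take $f=\frac12\|x\|_2^2$ and $h=x_n-x_1x_2-cx_1^2$, where $0<c<1$ and $(1+c)/(1-c)$ is not an integer power of $\tau^2$. The facet of $P$ on which the first coordinate equals $\Delta$ satisfies (i) and (ii). For $h=x_n-x_1^2-x_2^2$, on the other hand, every feasible start near $x_*$, other than $x_*$, gives the rate $1/k$.

When $P$ is a parallelogram, the sign of the curvature gives an exact criterion.

COROLLARY 5.1. *Let $n=3$, let $V=\{\pm v_1,\pm v_2\}$, and let the backtracking factor be a constant $\tau$ such that $|q(v_1)/q(v_2)|$ is not an integer power of $\tau^2$. Let $\rho$ be sufficiently large. There are linearly convergent runs from feasible points $x_0\ne x_*$ arbitrarily close to $x_*$ if and only if $q(v_1)q(v_2)<0$.*

*Proof.* A boundary point of $P$ nearest to the origin is interior to an edge, and every edge joins one of $\pm v_1$ to one of $\pm v_2$. So Theorem 5.1 applies if the product is negative. Otherwise Theorem 3.2(a) applies. □

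## 6. Root-Exponential Convergence

In this section we demonstrate that restoring steps can also become rarer at a steady pace, so that the $l$-th is followed by a number of ordinary steps proportional to $l$. We add the following hypothesis.

H.4) We have $n=3$, $m=1$, $V=\{\pm v_1,\pm v_2\}$ and $q(v_1)q(v_2)<0$. The numbers $\varphi_j=\langle v_1,v_2\rangle/|v_j|^2$ satisfy $|\varphi_j|<1$. Also $c_3>1/\sqrt2$.

We put

$$\gamma=\frac{1-\varphi_2}{1+\varphi_2}\cdot\frac{1+\varphi_1}{1-\varphi_1},\qquad g_j=\langle u,v_j\rangle .$$

By (2.1), the selected vertex is $-\operatorname{sgn}(g_j)v_j$ for an index $j$ that maximizes $|g_j|$ up to an error $O(e)$. Let $\theta>0$ be small and $\rho\ge\theta^{-2}$. Implied constants do not depend on $\theta$.

DEFINITION 6.1. *At an iterate near $x_*$, put $\delta=\max(|g_1|,|g_2|)$ and $W=|w|$. The iterate is a turning point of type $(j,\sigma)$ if its step is restoring and uses $\pm v_j$, and*

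$$\big||g_1|-|g_2|\big|\le\theta\delta,\qquad\operatorname{sgn}(g_1g_2)=\sigma\ne0 .$$

*The turning point is separated if $W\le\theta^2\delta$ and $\delta^2\le\theta^2W$.*

Separation means that $W\ll\delta\ll\sqrt W$. The following lemma describes the passage from one turning point to the next.

LEMMA 6.1. *Assume H.4, and let $\theta$ be sufficiently small. From a separated turning point of type $(j,\sigma)$, with $A=|q(v_j)|t^2$, the run reaches a turning point of type $(3-j,-\sigma)$ at which*

$$\delta'=\frac{1-\sigma\varphi_j}{1+\sigma\varphi_j}\,\delta\,(1+O(\theta)),\qquad W'=A-W+O(\theta W). \tag{6.1}$$

*The number of steps taken is $\asymp_\rho\log(W/\delta^2)$, and $e\asymp W$ at all the iterates involved.*

*Proof.* Let $i=3-j$ and $\varphi=\sigma\varphi_j$. After changing the signs of the vertices, we may assume that $g_1,g_2>0$ and $\langle v_1,v_2\rangle=\varphi|v_j|^2$. Put

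$$G=-g_j,\qquad y=g_i-\varphi g_j,\qquad\text{so that}\qquad g_i=y-\varphi G .$$

By (2.5), a step along $\pm v_j$ changes $y$ only by $O(tr)$. Initially $y=y_0=(1-\varphi+O(\theta))\delta$ and $e\asymp W\le\theta^2\delta$.

The first step uses $-v_j$. By Lemma 4.1(b),

$$(2c_3^2-O(\theta^2))W\le A\le(2+O(\theta^2))W .$$

Since $2c_3^2>1$, the residual changes sign, and its modulus becomes $A-W+O(\theta^2W)\asymp W$. Also $t\asymp\sqrt W\ge\delta/\theta$. So $G$ takes a value $G_1\asymp\sqrt W$, while $y$ changes by $O(W)$. From now on, steps along $\pm v_j$ are ordinary and steps along $\pm v_i$ are restoring. Since $|g_i|\le(|\varphi|+O(\theta))G_1$, the next selected vertex is $+v_j$.

We follow the run as long as $+v_j$ is selected, and prove by induction that

$$y_0/2\le y\le2y_0,\qquad y_0/8\le G\le G_1,\qquad|w|\le2W . \tag{6.2}$$

Under (6.2) we have $|u|\asymp G$ and $e\lesssim W\le\theta^2\delta\lesssim\theta^2G$. In particular, $-v_j$ cannot be selected.

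If $+v_j$ is selected, then

$$G\ge|y-\varphi G|-O(\theta^2\delta), \tag{6.3}$$

which implies $G\ge y_0/5$. By (2.5), (2.7) and Lemma 4.1(a),

$$G/\rho\lesssim t\asymp G-G^+\lesssim\theta^2G . \tag{6.4}$$

Thus $y_0/8\le G^+<G$, and the sum of these steplengths is $O(\sqrt W)$. They therefore change $y$ by $O(W)=O(\theta^2\delta)$ in total. By Lemma 4.1(a), they change $|w|$ by

$$O\big(\sqrt W(\sqrt W/\rho+W)\big)=O(\theta^2W).$$

This completes the induction and gives the formula for $W'$.

By (6.4), $G$ decreases geometrically, so one of $\pm v_i$ is eventually selected. At that iterate, $|g_i|\ge G-O(\theta^2G)$. At the preceding one (6.3) holds, and the step between them is $O(\theta^2G)$. Hence

$$|y-\varphi G|=G(1+O(\theta^2)).$$

Since $y>0$ and $|\varphi|<1$, the quantity $g_i=y-\varphi G$ must be positive. Therefore $G=y_0(1+O(\theta^2))/(1+\varphi)$. The iterate is a turning point of the stated type, and (6.1) holds.

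Finally, $G$ has passed from order $\sqrt W$ to order $\delta$. By (6.4), each step multiplied it by a factor between $1/2$ and $1-b/\rho$, for some $b>0$. This gives the number of steps. □

By (6.1), two passages starting from type $(2,+)$ multiply $\delta$ by $\gamma(1+O(\theta))$. The decrease of $W$ is governed instead by the linesearch. We estimate it next.

LEMMA 6.2. *Assume H.4, and let the backtracking factor be a constant $\tau$. If $(\tau,|q(v_1)/q(v_2)|)$ is sufficiently close to $(9/10,2)$ and $\theta$ is sufficiently small, then consecutive separated turning points satisfy*

$$\tau^{8l/3}\lesssim W_l/W_0\lesssim\tau^{3l/2}. \tag{6.5}$$

*Proof.* Put $R=\tau^2$ and $z_l=2W_l/A_l$. By Lemma 4.1(b) and (6.1), up to errors $O(\theta)$,

$$1\le z_l\le1/R,\qquad z_{l+1}\,\frac{A_{l+1}}{A_l}=2-z_l .$$

We compute with $R=0.81$, with $|q(v_1)/q(v_2)|=2$, and without the errors. Each exclusion below rests on a strict inequality, so it persists under small perturbations.

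The ratio $A_{l+1}/A_l$ lies in $[2R-1,1]=[0.62,1]$. Consider three consecutive turning points, the first of which uses $\pm v_1$. Denote their values of $z_l$ by $z,z',z''$, and the two ratios by $\psi,\psi'$. Then

$$z'=(2-z)/\psi,\qquad z''=(2-z')/\psi' .$$

Since the steplengths are powers of $\tau$, we have $\psi\in\frac12R^{\mathbb Z}$ and $\psi'\in2R^{\mathbb Z}$. As $\frac12R^{-1}<0.618$, the only possibilities are

$$\psi\in\{\tfrac12R^{-3},\tfrac12R^{-2}\}\approx\{0.94084,\ 0.76208\},\qquad\psi'\in\{2R^4,2R^5\}\approx\{0.86093,\ 0.69736\}.$$

Hence such a pair of passages multiplies $A_l$ by $R$, $R^2$ or $R^3$.

If the multiplier is $R$, both ratios take their larger value. Then $z'\ge1$ gives $z\le1.060$, while $z\ge1$ gives $z''\ge1.088$. So the multiplier $R$ cannot occur twice in succession.

If the multiplier is $R^3$, both ratios take their smaller value. Then $z''\le1/R$ gives $z\le1.132$, while $z'\le1/R$ gives $z''\ge1.097$. Moreover, $z\ge1.097$ gives $z''\ge1.168$. So the multiplier $R^3$ cannot occur three times in succession.

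Over $N$ pairs, the total exponent of $R$ therefore lies between $3N/2-1$ and $8N/3+1$. Since $W_l\asymp A_l$, this is (6.5). □

We can now prove our main result.

THEOREM 6.1. *Assume H.4. Let the backtracking factor be a constant $\tau$, let $(\tau,|q(v_1)/q(v_2)|)$ be as in Lemma 6.2, and suppose that*

$$\tau^3<\gamma<\tau^{8/3}. \tag{6.6}$$

*Then, for every sufficiently large $\rho$, there is an open set of starting points, of positive Lebesgue density at $x_*$, from which every run satisfies*

$$e_k=\exp(-\Theta(\sqrt k)),\qquad\|x_k-x_*\|_2=\exp(-\Theta(\sqrt k)).$$

*Proof.* For a large constant $M$, let $U$ be the set of points near $x_*$ such that

$$0<(1-\theta)g_2<g_1<(1-\theta/2)g_2,\qquad wq(v_2)<0,$$

$$M|w|<\theta^2g_2,\qquad Mg_2^2<\theta^2|w| .$$

In the coordinates $(u,w)$, this is an open cone from which a region $|w|\le Cg_2^2$ has been removed. Hence $U$ has positive density at $x_*$. On $U$ we have $e\lesssim\theta^2g_2$, so $-v_2$ is selected. Every point of $U$ is thus a separated turning point of type $(2,+)$.

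Suppose that the turning points numbered $0,\dots,l-1$ are separated. Lemma 6.1 produces the turning point numbered $l$. By (6.1) and (6.5), there is a constant $C$ such that

$$\frac{W_l}{\delta_l}\lesssim\frac{W_0}{\delta_0}\Big(\frac{\tau^3(1+C\theta)}{\gamma}\Big)^{l/2},\qquad\frac{\delta_l^2}{W_l}\lesssim\frac{\delta_0^2}{W_0}\Big(\frac{\gamma(1+C\theta)}{\tau^{8/3}}\Big)^{l}. \tag{6.7}$$

By (6.6), both bases are less than $1$ for small $\theta$. If $M$ is large, the new turning point is therefore separated, and the construction continues indefinitely.

By (6.7), $\log(W_l/\delta_l^2)$ grows at least linearly in $l$. By (6.1) and (6.5), it grows at most linearly. Hence the $l$-th passage takes $\Theta(l)$ steps, and its iterates have indices $k=\Theta(l^2)$. At these iterates $e_k\asymp W_l=\exp(-\Theta(l))$. This proves the first estimate. The second follows from $r^2\le e\lesssim r$. □

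The hypotheses of Theorems 5.1 and 6.1 are stable under small $C^3$ perturbations of $f$ and $h$, and under small changes of $\tau$. Neither theorem restricts $c_1$.

The next theorem shows that the rate does not depend on the arithmetic of Lemma 6.2. With random factors, it occurs with no condition on the ratio of the curvatures.

THEOREM 6.2. *Assume H.4. Let each backtracking factor be drawn, independently of the past, from a fixed density on $[c_3,c_4]$. Let $X$ be minus the logarithm of a factor, and define $\chi\in(0,1)$ by*

$$\log\chi=\frac2{\mathbb EX}\int_0^{-\log c_3}\log(2e^{-2y}-1)\,\mathbb P(X>y)\,dy .$$

*Suppose that $\chi<\gamma<\sqrt\chi$ and that $\rho$ is sufficiently large. Then, for every $\varepsilon>0$, there is an open set of positive density at $x_*$ such that, from each of its points, $e_k=\exp(-\Theta(\sqrt k))$ with probability at least $1-\varepsilon$.*

*Proof.* At a separated turning point, put $t_*=(2W/|q(v_j)|)^{1/2}$. By Lemma 4.1(b), the accepted steplength is the first trial below $t_*$, unless some trial lies within a factor $1+O(\theta)$ of $t_*$.

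The negative logarithms of the trials form a renewal process with increments distributed as $X$. Its overshoot over a level tending to infinity converges in law to the density $\mathbb P(X>y)/\mathbb EX$; see [5, Chapter XI]. Near $x_*$, the exceptional event therefore has probability $O(\theta)$. By (6.1), the variables

$$Y_l=\log(W_{l+1}/W_l)=\log(2t^2/t_*^2-1)+O(\theta)$$

are bounded and have conditional mean $\frac12\log\chi+O(\theta)$.

Stop at the first turning point that is not separated. Let $S_l$ be the martingale obtained by centering and summing the $Y_l$. Azuma's inequality [1] gives $\mathbb P(|S_l|\ge y)\le2\exp(-y^2/(Cl))$ for a constant $C$. Summing over $l$, we find $B$ such that, with probability at least $1-\varepsilon$, we have $|S_l|\le B+\theta l$ for all $l$. On this event,

$$\big|\log(W_l/W_0)-\tfrac l2\log\chi\big|\le B+O(\theta l).$$

We use this in place of (6.5) in the proof of Theorem 6.1, with $M$ depending on $B$. The bases in (6.7) become $\chi/\gamma$ and $\gamma/\sqrt\chi$, up to factors $1+O(\theta)$. Both are less than $1$, and the rest of that proof is unchanged. □

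Finally, we return to the example of the introduction.

COROLLARY 6.1. *Consider problem (1.1) with $\Delta=1$, $\tau=9/10$, $\beta=0$, any $c_1\in(0,1)$, and any sufficiently large $\rho$. Every neighborhood of the solution contains*

*(a) an open set of starting points for which $e_k=\exp(-\Theta(k))$;*

*(b) an open set of starting points for which $e_k=\exp(-\Theta(\sqrt k))$;*

*(c) feasible starting points for which $e_k=\Theta(1/k)$.*

*Proof.* Here $x_*=0$, $\lambda=0$, $v_1=(1,1,0)$ and $v_2=(1,-1,0)$, and H.1–H.3 hold. We compute

$$|v_1|^2=20,\quad|v_2|^2=12,\quad\langle v_1,v_2\rangle=4,\quad q(v_1)=-4,\quad q(v_2)=2 .$$

Since $2$ is not an integer power of $0.81$, Theorem 5.1 applies to the edge $[v_1,v_2]$ and gives (a).

Next, $\varphi_1=1/5$ and $\varphi_2=1/3$, so $\gamma=3/4$. Since $\tau^3=0.729$ and $\tau^{8/3}>0.755$, Theorem 6.1, with $c_3=\tau$, gives (b).

For (c), start at $(\zeta,\zeta,4\zeta^2)$ with $\zeta$ small and irrational. When the first two coordinates are equal and nonzero, the subproblem has a unique solution, whose first two components are $\pm(1,1)$. The steplengths are rational, so these coordinates remain equal and irrational. Only $\pm v_1$ is ever selected, and the proof of Theorem 3.2(a) applies with $\nu=-1$. □

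## 7. Concluding Remarks

We have shown that the local cost of SLPIHA is not determined by the usual second-order conditions. To reach $e_k\le\varepsilon$ on one nondegenerate problem, the algorithm may need a number of linear programs of order $\log(1/\varepsilon)$, $\log^2(1/\varepsilon)$ or $1/\varepsilon$, according to the starting point. The two faster rates come from restoring steps, in which the curvature of the constraint removes a residual that the shortened linearized step barely reduces.

We have not classified all runs. Theorem 5.1 concerns one constraint, and Theorems 6.1 and 6.2 also require three variables and $c_3>1/\sqrt2$. The thresholds for $\rho$ are not explicit. We do not know whether rates other than these three can occur on open sets of problems and starting points.
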